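\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\vol}{{\rm vol}}

\begin{document}
\title{A covariance-sensitive Gaussian comparison inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a vector of square-integrable functions of a standard Gaussian vector which either are all convex or satisfy the regularity and positivity conditions of Nguyen Tien Dung. We prove that its probability of lying in a closed convex lower set is at most $(2r)^{Cr}$ times that of the Gaussian vector with the same mean and covariance, where $r\ge1$ is the rank of the covariance and $C$ is universal. This supplies the polynomial factors missing from the known exponential bounds for joint lower tails.
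\end{abstract}

\section{Introduction}
Let $Z$ and $Z'$ be independent standard Gaussian vectors in $\R^n$, and let $f=(f_1,\dots,f_d):\R^n\to\R^d$. We put $X:=f(Z)-Ef(Z)$, write $\Sigma$ for the covariance matrix of $X$, and let $N$ be a centered Gaussian vector with covariance $\Sigma$. Inequalities between vectors are coordinatewise. The letters $c,C$ denote positive universal constants, which may change from line to line.

For $d=1$, classical Gaussian concentration bounds the tails of $X$ through the Lipschitz constant of $f$. Paouris and Valettas \cite{PV} discovered that the lower tail of a convex function is sub-Gaussian on the scale of its standard deviation, which can be much smaller. After a refinement by Valettas \cite{Val}, Chen \cite{Chen} obtained the best exponent (see also \cite{FMP}):
\begin{equation}\label{chen}
P(X\le -t)\le\exp\left(-\frac{t^2}{2\Var f(Z)}\right)\quad\forall\,t>0.
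\end{equation}
Recently, Huang, Tang and Wang \cite{HTW} found the optimal bound at every $t>0$. It is attained by a function of the form $(z_1-a)_+$.

A multi-dimensional inequality was proved by Nguyen Tien Dung \cite{Dung} for a different class of functions; see Tanguy \cite{Tan} for related scalar results. To describe this class, set
$$\tilde\nabla g(z):=\int_0^1E\big[\nabla g(\alpha z+\sqrt{1-\alpha^2}Z')\big]d\alpha,\quad
T_{ij}:=\nabla f_i\cdot\tilde\nabla f_j,\quad T_{lij}:=\nabla f_l\cdot\tilde\nabla T_{ij}.$$
We shall work under either of the following hypotheses.

\smallskip
\noindent(H1) Each $f_i$ is convex and $E|f_i(Z)|^2<\infty$.

\smallskip
\noindent(H2) Each $f_i$ is twice differentiable, its derivatives of order at most two are $O(e^{\varepsilon|z|^2})$ for every $\varepsilon>0$, and $T_{lij}\ge0$ on $\R^n$ for all $i,j,l$.

\smallskip
\noindent{\bf Theorem A} (\cite{Dung}). {\it Assume {\rm(H2)}, with derivatives of subexponential growth, and that $Ee^{-\theta\cdot X}<\infty$ for all $\theta\in\R^d_+$. Then, for $t\in\R^d_+$, we have $P(X\le-t)\le\exp(-|t|^2/(2\|\Sigma\|_{\rm op}))$. If $\Sigma$ is invertible and $\Sigma^{-1}t\in\R^d_+$, then}
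\begin{equation}\label{dung}
P(X\le-t)\le\exp\left(-\tfrac12\,t\cdot\Sigma^{-1}t\right).
\end{equation}

All these results concern, or pass through, a single half-space. For that reason they miss the order of a joint tail even when $f$ is linear. The aim of this note is to bound the joint tail by the Gaussian probability itself, with no change in the threshold or the covariance. A set $K\subset\R^d$ is called a \emph{lower set} if $K-\R^d_+\subset K$.

\begin{thm}\label{main}
Assume {\rm(H1)} or {\rm(H2)}, and let $r\ge1$ be the rank of $\Sigma$. Then, for every closed convex lower set $K\subset\R^d$,
\begin{equation}\label{mainK}
P(X\in K)\le(2r)^{Cr}P(N\in K).
\end{equation}
In particular, $P(X\le-t)\le(2r)^{Cr}P(N\le-t)$ for every $t\in\R^d$.
\end{thm}

For orthants the constant can be made exponential in $d$, at the price of a small loss in the exponent in the convex case.

\begin{thm}\label{orth}
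Let $t\in\R^d$. Under {\rm(H2)},
\begin{equation}\label{orth2}
P(X\le-t)\le(e^2/2)^d\,P(N\le-t).
\end{equation}
Under {\rm(H1)}, for every $\varepsilon\in(0,1/2]$,
\begin{equation}\label{orth1}
P(X\le-t)\le\varepsilon^{-Cd}\,P(N\le-t)^{1-\varepsilon}.
\end{equation}
\end{thm}

Both theorems are proved in Section \ref{proofs}, where most of the work concerns (H1). We first compare them with the earlier results.

\begin{rem}
Suppose that $\Sigma$ is invertible and all coordinates of $\Sigma^{-1}t$ are positive. As $\tau\to\infty$, the probability $P(N\le-\tau t)$ has order $\tau^{-d}\exp(-\tau^2t\cdot\Sigma^{-1}t/2)$, see \cite{Sav}. Theorem \ref{main} therefore gains a factor of order $\tau^{-d}$ over (\ref{dung}), and linear functions show that no more can be gained. Under (H1), one may apply the scalar results of \cite{Chen,HTW} to $\theta\cdot f$ with $\theta\in\R^d_+$. This cannot give less than the Gaussian probability of a half-space containing the orthant, so we gain a factor of order at least $\tau^{-(d-1)}$ over that approach. For a single convex function our results add nothing to \cite{HTW}.
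\end{rem}

\begin{rem}
Under either hypothesis, the proofs also give an explicit estimate. For all $t\in\R^d$ and $\theta\in\R^d_+$, with $\Theta:={\rm diag}(\theta_1,\dots,\theta_d)$,
\begin{equation}\label{explicit}
P(X\le-t)\le\min\left\{1,\frac{(2d)^{Cd}}{\sqrt{\det(I+\Theta\Sigma\Theta)}}\right\}
\exp\left(-\theta\cdot t+\tfrac12\theta\cdot\Sigma\theta\right).
\end{equation}
The choices $\theta=t/\|\Sigma\|_{\rm op}$ and $\theta=\Sigma^{-1}t$ show that this contains Theorem A.
\end{rem}

\begin{exam}
Take $n=d$ and $f_i(z)=z_i^{2m}$. These functions satisfy (H1), and they satisfy (H2) by \cite[Example 1.2]{Dung}. We have $P(N\le0)=2^{-d}$, while $P(X\le0)\to1$ as $m\to\infty$. Hence the exponential dependence on $d$ in Theorem \ref{orth} is necessary, and the constant in (\ref{mainK}) is at least $2^r$. We do not know whether (\ref{mainK}) holds with $C^r$.
\end{exam}

\begin{exam}
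Let $f_i(z)=z\cdot A_iz+b_i\cdot z$ with positive semidefinite matrices $A_i$. Theorem \ref{main} applies with $\Sigma_{ij}=2\,{\rm tr}(A_iA_j)+b_i\cdot b_j$, whatever the spectra of the $A_i$. Such vectors need not satisfy (H2), which forces $E[X_lX_iX_j]=E[T_{lij}(Z)+T_{ilj}(Z)]\ge0$. Indeed, if $b_i=0$ and $A_1,A_2,A_3$ are the orthogonal projections onto three equiangular lines in $\R^2$, then $E[X_1X_2X_3]=8\,{\rm tr}(A_1A_2A_3)=-1$. This is why the two hypotheses receive different proofs.
\end{exam}

\section{Proofs}\label{proofs}
Under (H2) we use the method of \cite{Dung}, namely two applications of the Gaussian covariance identity, with a general test function in place of an exponential.

\begin{lem}\label{third}
Assume {\rm(H2)}. Let $\varphi\in C^3(\R^d)$ have derivatives of polynomial growth and satisfy $\partial_{lij}\varphi\le0$ for all $i,j,l$. Then $E\varphi(X)\le E\varphi(N)$.
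\end{lem}
\begin{proof}
The identity $\Cov(g(Z),h(Z))=E[\nabla g(Z)\cdot\tilde\nabla h(Z)]$ of \cite[Lemma 2.1]{Dung} extends by density to the Gaussian Sobolev space $W^{1,2}$. By the growth condition, this space contains all the functions to which we apply it. In particular $ET_{ij}(Z)=\Sigma_{ij}$. Take $N$ independent of $Z$ and put $Y_\tau=\sqrt\tau X+\sqrt{1-\tau}N$. The identity, Gaussian integration by parts in $N$, and the identity once more give, for $0<\tau<1$,
\begin{align*}
\frac d{d\tau}E\varphi(Y_\tau)&=\frac12\sum_{i,j}E\big[\partial_{ij}\varphi(Y_\tau)(T_{ij}(Z)-\Sigma_{ij})\big]\\
&=\frac{\sqrt\tau}2\sum_{i,j,l}E\big[\partial_{lij}\varphi(Y_\tau)T_{lij}(Z)\big]\le0.\qedhere
\end{align*}
\end{proof}

Under (H1), the determinant in (\ref{explicit}) has to come from the spread of $X$ under an exponentially tilted measure. Tilting may shrink this spread drastically. We shall show that any shrinkage is compensated by the deficit in Chen's bound for the Laplace transform.

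We need the following known facts. Let $(B_\tau)_{\tau\le1}$ be a Brownian motion in $\R^n$ with $B_1=Z$, and let $\gamma$ be the law of $Z$. A \emph{drift} is a progressively measurable process $u$ with $\|u\|^2:=E\int_0^1|u_\tau|^2d\tau<\infty$. Put $Z^u:=Z+\int_0^1u_\tau d\tau$ and let $\nu_u$ be its law. Writing $H$ for relative entropy, we have, for every Lipschitz function $W$,
\begin{equation}\label{BD}
-\log Ee^{-W(Z)}=\min_u\left\{EW(Z^u)+\tfrac12\|u\|^2\right\},\qquad H(\nu_u|\gamma)\le\tfrac12\|u\|^2.
\end{equation}
See \cite{BD,Bor00,Leh} and the proof of \cite[Lemma 1]{Chen}. It follows that $\nu_u$ is proportional to $e^{-W}\gamma$ when $u$ is a minimizer. We also use the entropy inequality $\int\phi\,d\nu\le H(\nu|\mu)+\log\int e^\phi d\mu$, and Pr\'ekopa's theorem \cite{Pre} that marginals of log-concave functions are log-concave.

Let $\psi$ be a convex Lipschitz function with $E\psi(Z)=0$ and variance $\sigma^2$. For $0<s\le1$, let $\mu_s$ be the probability measure proportional to $e^{-s\psi}\gamma$, with expectation $E_s$ and variance $\Var_s$. Define
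\begin{align*}
J_s(u)&:=sE\psi(Z^u)+\tfrac12\|u\|^2+\tfrac12s^2\sigma^2,\\
D(s)&:=\min_uJ_s(u)=\tfrac12s^2\sigma^2-\log Ee^{-s\psi(Z)}.
\end{align*}
By (\ref{BD}),
\begin{equation}\label{ent}
H(\nu_u|\mu_s)\le J_s(u)-D(s).
\end{equation}
The drift $v_\tau:=E[\nabla\psi(Z)|B_\tau]$ has $\|v\|=\sigma$ by the Clark--Ocone formula. Convexity gives $E\psi(Z^u)\ge E[\nabla\psi(Z)\cdot(Z^u-Z)]=\langle u,v\rangle$, whence
\begin{equation}\label{square}
J_s(u)\ge\tfrac12\|u+sv\|^2.
\end{equation}
Thus $D\ge0$. This is Chen's inequality $Ee^{-\psi(Z)}\le e^{\sigma^2/2}$, which underlies (\ref{chen}).

Following \cite{Chen}, we interpolate between drifts, but we keep the remainder term. Let $(s,u)=(1-\lambda)(s_0,u_0)+\lambda(s_1,u_1)$ with $\lambda\in[0,1]$, and for a function $\phi$ put
$$\Delta_\phi:=(1-\lambda)\phi(Z^{u_0})+\lambda\phi(Z^{u_1})-\phi(Z^u).$$
Then $\Delta_\psi\ge0$ and, since $\|u\|^2/s$ is jointly convex,
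\begin{equation}\label{interp}
\frac{J_s(u)}s+E\Delta_\psi\le(1-\lambda)\frac{J_{s_0}(u_0)}{s_0}+\lambda\frac{J_{s_1}(u_1)}{s_1}.
\end{equation}
This also holds for $(s_0,u_0)=(0,0)$ if the first term on the right is omitted. In particular $D(\lambda s)\le\lambda^2D(s)$, so $D(s)$ and $D(s)/s$ are non-decreasing. If $u$ minimizes $J_s$, then $Z^u$ has law $\mu_s$, and (\ref{ent}) and (\ref{interp}) give
\begin{equation}\label{mid}
H(\nu_{u/2}|\mu_{s/2})+\tfrac s2E\Delta_\psi\le\tfrac14D(s)-D(s/2),
\end{equation}
where now $\Delta_\phi=\frac12\phi(Z)+\frac12\phi(Z^u)-\phi(Z^{u/2})$.

Say that $g$ is \emph{controlled by} $\psi$ if $g$ is Lipschitz, $Eg(Z)=0$, and both $\psi+g$ and $\psi-g$ are convex. For such $g$ we write $M^2:=Eg(Z)^2$ and $\rho:=E[\psi(Z)g(Z)]$. Clearly $|\Delta_g|\le\Delta_\psi$. Chen's inequality for $s\psi-\alpha g$ reads
\begin{equation}\label{mgf}
E_se^{\alpha(g+s\rho)}\le\exp\left(\tfrac12\alpha^2M^2+D(s)\right),\qquad|\alpha|\le s.
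\end{equation}
Moreover $\psi(z)+|g(z)-x|$ is convex in $(z,x)$, so by Pr\'ekopa's theorem
\begin{equation}\label{lc}
x\mapsto E_se^{-s|g-x|}\quad\text{is log-concave on }\R.
\end{equation}

The next lemma shows that rare events cannot carry the variance of $g$ unless the deficit is large.

\begin{lem}\label{holder}
If $g$ is controlled by $\psi$, then $M\le C\big(1+E|g(Z)|+\sqrt{D(1)}\big)$.
\end{lem}
\begin{proof}
It is enough to find universal constants $R\ge6$ and $\eta\in(0,1/2]$ such that
\begin{equation}\label{normal}
M=1\ \text{ and }\ D(1)\le\eta\quad\text{imply}\quad E|g(Z)|\ge\frac1{22R}.
\end{equation}
Indeed, if $M\ge1$ and $D(1)\le\eta M^2$, then (\ref{normal}) applies to $(\psi/M,g/M)$, because $D(1/M)\le\eta$. Otherwise $M\le1+\sqrt{D(1)/\eta}$.

So let $M=1$ and $D(1)\le\eta$. For integers $k\ge0$ put
$$g_k:=g+2^{-k}\rho,\qquad a_k:=\mu_{2^{-k}}(|g_k|>R2^k),\qquad\beta:=6e^{-R/2}.$$
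We first show that
\begin{equation}\label{double}
\mu_{2^{-k}}(|g_k|>2R2^k)\le\beta a_k.
\end{equation}
Let $\xi$ have the law of $2^{-k}g_k$ under $\mu_{2^{-k}}$. By (\ref{mgf}), $Ee^{\pm\xi}\le e$. The function $p(x):=Ee^{-|\xi-x|}$ is log-concave by (\ref{lc}), and it satisfies $p(0)\ge1/(2e)$ and $p(R)\le e^{1-R}$. Hence $p(R)\le e^{-R/2}p(0)$, and so $p(x)\le p(R)e^{-(x-R)/2}$ for $x\ge R$. The right derivative of $p$ is $2q-p$, where $q(x):=E[e^{x-\xi};\xi>x]$. Therefore $q/p$ is non-increasing, and $q(x)\le P(\xi>R)e^{-(x-R)/2}$ for $x\ge R$. Consequently
$$(1-e^{-1})P(\xi>2R)\le\int_{2R-1}^\infty q(x)dx\le2e^{-(R-1)/2}P(\xi>R).$$
Adding the same estimate for $-\xi$ proves (\ref{double}).

Let $\delta_k:=4^kD(2^{-k})-4^{k+1}D(2^{-k-1})$. These numbers are non-negative and their sum is at most $\eta$. Fix $k$ and let $u$ minimize $J_{2^{-k}}$. By (\ref{mid}) and Markov's inequality,
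\begin{equation}\label{errors}
H(\nu_{u/2}|\mu_{2^{-k-1}})\le\tfrac14\,4^{-k}\delta_k,\qquad P\big(|\Delta_g|>\tfrac12R2^k\big)\le4^{-k}\delta_k/R.
\end{equation}
Relative entropy dominates the squared Hellinger distance, so $(\sqrt{\nu(A)}-\sqrt{\mu(A)})^2\le H(\nu|\mu)$. Thus each of $\nu_{u/2}(A)$ and $\mu_{2^{-k-1}}(A)$ is at most twice the other plus $4^{-k}\delta_k/2$. We use the identity
$$g_{k+1}(Z^{u/2})=\tfrac12g(Z)+\tfrac12g_k(Z^u)-\Delta_g$$
first as it stands and then solved for $g(Z)$. With (\ref{double}) and (\ref{errors}), the union bound yields
\begin{align}
a_{k+1}&\le2P(|g(Z)|>R2^k)+2\beta a_k+4^{-k}\delta_k,\label{forward}\\
P(|g(Z)|>11R2^k)&\le2\beta a_{k+1}+\beta a_k+4^{-k}\delta_k.\label{backward}
\end{align}
Take $R$ so large that $8\beta\le1/2$. Since $\sum_k4^kP(|g(Z)|>R2^k)\le4/(3R^2)$, inequality (\ref{forward}) shows that every partial sum $S$ of $\sum_k4^ka_k$ satisfies $S\le1+32/(3R^2)+S/2+4\eta$. So $\sum_k4^ka_k\le7$, and (\ref{backward}) gives
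$$E\big[g(Z)^2;|g(Z)|>11R\big]\le(22R)^2\sum_{k\ge0}4^kP(|g(Z)|>11R2^k)\le(22R)^2(11\beta+\eta).$$
Choose first $R$ large and then $\eta$ small, so that the right side is at most $1/2$. Then $1/2\le11R\,E|g(Z)|$, which is (\ref{normal}).
\end{proof}

We can now compare the variance of $g$ before and after tilting.

\begin{lem}\label{width}
Let $g$ be controlled by $\psi$ and put $\omega_s:=1+\sqrt{\Var_sg}$. For $1/2\le s<s'\le1$,
$$\frac{c\,(s'-s)}{(1+D(s'))^2}\le\frac{\omega_s}{1+M}\le C(1+D(s')).$$
\end{lem}
\begin{proof}
Write $\bar D:=1+D(s')$. By (\ref{mgf}) with $\alpha=\pm1/(2+2M)$,
$$\mu_s\big(|g+s\rho|>(2+2M)(\bar D+y)\big)\le2e^{-y}\quad\forall\,y>0.$$
This gives the upper bound.

For the lower bound, let $a\in[1/4,1]$. By (\ref{lc}), the sum of $g$ (under $\mu_a$) and an independent symmetric exponential variable of rate $a$ is log-concave. A log-concave variable $\xi$ satisfies $E\exp(c|\xi-E\xi|/\sqrt{\Var\,\xi})\le2$ by Borell's lemma \cite{Bor74}. Jensen's inequality and the entropy inequality therefore give a universal $c_0>0$ such that, for every probability measure $\nu$,
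\begin{equation}\label{borell}
E_ae^{2c_0|g-E_ag|/\omega_a}\le2,\qquad\int|g-E_ag|\,d\nu\le C\omega_a\big(1+H(\nu|\mu_a)\big).
\end{equation}

Let $u$ minimize $J_{1/2}$. From $g(Z)=2g(Z^{u/2})-g(Z^u)+2\Delta_g$, (\ref{mid}) and (\ref{borell}), we see that $g(Z)$ is within $L^1$-distance $C\bar D(\omega_{1/4}+\omega_{1/2})$ of a constant. Since $g(Z)$ is centered, $E|g(Z)|$ is at most twice this distance. Lemma \ref{holder} for $(\psi/2,g/2)$ now shows that, for some $a\in\{1/4,1/2\}$,
\begin{equation}\label{start}
1+M\le C\bar D\omega_a.
\end{equation}

It remains to pass from $a$ to $s$. Put $\bar g:=g-E_ag$ and $\alpha:=c_0/\omega_a$, and let $u_\pm$ be minimizers in (\ref{BD}) for $W=a\psi\mp\alpha\bar g$. The law of $Z^{u_\pm}$ is proportional to $e^{\pm\alpha\bar g}\mu_a$, and $1\le E_ae^{\pm\alpha\bar g}\le2$. Hence
$$J_a(u_\pm)=D(a)-\log E_ae^{\pm\alpha\bar g}\pm\alpha E\bar g(Z^{u_\pm})\le D(a)+2.$$
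Since $\pm E_a[\bar ge^{\pm\alpha\bar g}]\ge0$, we also have
$$Eg(Z^{u_+})-Eg(Z^{u_-})\ge E_a[\bar g\sinh(\alpha\bar g)]\ge\alpha\Var_ag\ge c_0(\omega_a-2).$$
Write $s=(1-\lambda)a+\lambda s'$, so that $1-\lambda\ge s'-s$. Let $u'$ minimize $J_{s'}$ and put $\tilde u_\pm:=(1-\lambda)u_\pm+\lambda u'$. For both interpolations, (\ref{interp}) bounds $J_s(\tilde u_\pm)$ and $E|\Delta_g|$ by $C\bar D$. Using (\ref{ent}) and (\ref{borell}) at $s$, we obtain
$$(1-\lambda)c_0(\omega_a-2)-C\bar D\le Eg(Z^{\tilde u_+})-Eg(Z^{\tilde u_-})\le C\bar D\omega_s.$$
So $(s'-s)\omega_a\le C\bar D\omega_s$, and (\ref{start}) finishes the proof.
\end{proof}

In the next two lemmas $f_1,\dots,f_d$ are convex, Lipschitz and centered, and $\psi:=f_1+\dots+f_d$. Let $|\cdot|_1$ be the $\ell^1$ norm on $\R^d$ and $\mathbb B$ the Euclidean unit ball. If $V$ is convex and $\frac12$-Lipschitz for $|\cdot|_1$, then it is a supremum of affine functions with slopes in $[-\frac12,\frac12]^d$. Therefore
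\begin{equation}\label{joint}
(z,x)\mapsto s\psi(z)+V(x-f(z))\quad\text{is convex for }s\ge1/2.
\end{equation}
In particular, the probability density
$$p_s(x):=E_s\kappa(x-f),\qquad\text{where }\kappa(x):=4^{-d}e^{-|x|_1/2},$$
is log-concave for $s\in[1/2,1]$. We recall from \cite[Theorem 5.14]{LV} that a log-concave density $p$ on $\R^d$ with mean $m$ and covariance $\Gamma$ satisfies
\begin{equation}\label{LV}
\big|\log\sup p+\tfrac12\log\det\Gamma\big|\le Cd\log(2d),\qquad p\ge e^{-Cd}\sup p\ \text{ on }m+c\,\Gamma^{1/2}\mathbb B.
\end{equation}

The following estimate is the central one. The coefficient of $D(1)$ has to be exactly one, although Lemma \ref{width} degenerates as $s\to1$.

\begin{lem}\label{key}
We have $\sup p_1\le(2d)^{Cd}e^{D(1)}\det(I+\Sigma)^{-1/2}$.
\end{lem}
\begin{proof}
Put
$$h:=\tfrac12\log\det(I+\Sigma),\qquad A(s):=-\log\sup p_s-h,\qquad U(s):=\frac{D(s)}s+A(s).$$
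We must show that $U(1)\ge-Cd\log(2d)$. Let $s_k:=1-2^{-k}$ for $k\ge1$. Since $\mu_{s_k}\to\mu_1$ in total variation and $\kappa$ is bounded, $U(s_k)\to U(1)$.

{\it Step 1: a starting index.} As $D$ is bounded, some $j\ge2$ maximizes $2^{-k}(d+D(s_k))$ over $k\ge2$. Put $L:=d+D(s_j)$ and $\ell:=\log(2L)\ge\log(2d)$. Comparison with $k=2$ gives $2^j\le4L$, so $j\le C\ell$. We also have $d+D(s_k)\le2^kL$ for all $k\ge1$.

Let $\Gamma_k$ be the covariance matrix of $p_{s_k}$. For a unit vector $y$, the function $g=y\cdot f$ is controlled by $\psi$, and
$$y\cdot\Gamma_ky=8+\Var_{s_k}g,\qquad y\cdot(I+\Sigma)y=1+M^2.$$
Lemma \ref{width} with $s=s_k$ and $s'=s_{k+1}$ gives, in the sense of quadratic forms,
\begin{equation}\label{cov}
e^{-C(k+\ell)}(I+\Sigma)\le\Gamma_k\le e^{C(k+\ell)}(I+\Sigma).
\end{equation}
Hence, by (\ref{LV}),
\begin{equation}\label{rough}
|A(s_k)|\le Cd(k+\ell).
\end{equation}

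{\it Step 2: approximate convexity.} Note that $s_{k+1}=\frac13s_k+\frac23s_{k+2}$. We claim that
\begin{equation}\label{three}
U(s_{k+1})\le\tfrac13U(s_k)+\tfrac23U(s_{k+2})+Cd(k+\ell)2^{-k}\quad\forall\,k\ge1.
\end{equation}
Fix $k$ and let $i$ range over $\{k,k+1,k+2\}$. By (\ref{cov}), for a large universal $C_1$ the ellipsoid
$$\mathcal E:=e^{-C_1(k+\ell)}(I+\Sigma)^{1/2}\mathbb B$$
lies in each of the sets $2^{-k}c\,\Gamma_i^{1/2}\mathbb B$, with $c$ as in (\ref{LV}). The number $a:=h-\log\vol(\mathcal E)$ satisfies $|a|\le Cd(k+\ell)$. Let $\chi$ be the uniform density on $\mathcal E$, and let $x_i$ and $m_i$ be a mode and the mean of $p_{s_i}$. By log-concavity and (\ref{LV}), we have $p_{s_i}\ge e^{-Cd2^{-k}}\sup p_{s_i}$ on $(1-2^{-k})x_i+2^{-k}m_i+\mathcal E$. Thus
\begin{equation}\label{smooth}
e^{-Cd2^{-k}}\sup p_{s_i}\le\sup(p_{s_i}*\chi)\le\sup p_{s_i}.
\end{equation}
The function $V:=-\log(\kappa*\mathbf 1_{\mathcal E})$ is non-negative, convex and $\frac12$-Lipschitz for $|\cdot|_1$. Put
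$$Q(s):=-\log\sup_xE_se^{-V(x-f)}=-\log\sup(p_s*\chi)-h+a.$$
By (\ref{smooth}) and (\ref{rough}),
\begin{equation}\label{Q}
|Q(s_i)-A(s_i)-a|\le Cd2^{-k},\qquad0\le Q(s_i)\le Cd(k+\ell).
\end{equation}
Now consider
$$F(s):=\inf_{u,x}\left\{E\big[\psi(Z^u)+V(x-f(Z^u))\big]+\frac{\|u\|^2}{2s}+\frac{s\sigma^2}2\right\}.$$
By (\ref{joint}), the expression in braces is jointly convex in $(s,u,x)$, so $F$ is convex. By (\ref{BD}),
$$F(s)=\frac{D(s)}s-\frac1s\log\sup_xE_se^{-sV(x-f)}.$$
Since $V\ge0$ and $s\le1$, we have $E_se^{-V(x-f)}\le E_se^{-sV(x-f)}\le(E_se^{-V(x-f)})^s$. Consequently
$$Q(s)\le F(s)-D(s)/s\le Q(s)/s.$$
Together with (\ref{Q}), this gives $|F(s_i)-U(s_i)-a|\le Cd(k+\ell)2^{-k}$. The number $a$ is the same for the three indices, so the convexity of $F$ proves (\ref{three}).

{\it Step 3: summation.} Put $\zeta_k:=2^k(U(s_{k+1})-U(s_k))$. By (\ref{three}),
$$\zeta_{k+1}\ge\zeta_k-Cd(k+\ell).$$
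Since $D(s)/s$ is non-decreasing and $j\le C\ell$, (\ref{rough}) gives $\zeta_{j-1}\ge-C2^jd\ell$. Hence $\zeta_k\ge-C2^jd\ell-Cdk(k+\ell)$ for $k\ge j$, and
$$U(1)=U(s_j)+\sum_{k\ge j}2^{-k}\zeta_k\ge D(s_j)-Cd\ell=L-d-Cd\log(2L).$$
Minimizing the last expression over $L>0$ gives $U(1)\ge-Cd\log(2d)$.
\end{proof}

When $\sigma^2$ is small, a better constant comes from separating the linear part of $f$.

\begin{lem}\label{small}
We have $\sup p_1\le(2+\sigma^2/d)^{Cd}e^{D(1)}\det(I+\Sigma)^{-1/2}$.
\end{lem}
\begin{proof}
Write $f(z)=bz+w(z)$, where the matrix $b$ has rows $E\nabla f_i(Z)$. The $w_i$ are convex and orthogonal in $L^2(\gamma)$ to all affine functions. Hu's inequality \cite{Hu} states that $\Cov(g(Z),\tilde g(Z))\ge E\nabla g(Z)\cdot E\nabla\tilde g(Z)$ for convex Lipschitz $g,\tilde g$. So the $w_i(Z)$ have non-negative covariances. Since $\Var\sum_iw_i(Z)\le\sigma^2$, every sum of the $w_i(Z)$ over a subset of indices has variance at most $\sigma^2$, and $\sum_i\Var\,w_i(Z)\le\sigma^2$. As $\Sigma=bb^\intercal+\Cov\,w(Z)$, the arithmetic-geometric mean inequality gives
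\begin{equation}\label{det}
\det(I+\Sigma)\le(1+\sigma^2/d)^d\det(I+bb^\intercal).
\end{equation}
Since $D(1)\le\sigma^2/2$, (\ref{square}) shows that a minimizer of $J_1$ has norm at most $2\sigma$. Hence $H(\mu_1|\gamma)\le2\sigma^2$, and the mean of $\mu_1$ has norm at most $2\sigma$. As $E_1\psi\le0$ and $|E\nabla\psi(Z)|\le\sigma$, we get $E_1\sum_iw_i\le2\sigma^2$. Chen's inequality, summed over the subsets of indices, gives $E\exp(\sum_iw_i(Z)_-)\le2^de^{\sigma^2/2}$. By the entropy inequality,
\begin{equation}\label{w}
E_1|w|_1=E_1\sum_iw_i+2E_1\sum_i(w_i)_-\le C(d+\sigma^2).
\end{equation}

Next we show that the projection of $\mu_1$ onto any $d$-dimensional subspace $S$ has density at most $e^{d+D(1)}$. Let $\Pi$ be the orthogonal projection onto $S$, let $\Pi^\perp:=I-\Pi$, and fix $y\in S$. Apply (\ref{BD}) in $S^\perp$ to $W=\psi(y+\cdot)$, and call the minimizer $u^\perp$. The drift $u_\tau:=y-2\Pi B_\tau+u^\perp_\tau$ has $\|u\|^2=|y|^2+2d+\|u^\perp\|^2$. By convexity and $E[B_\tau|Z]=\tau Z$,
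$$E\psi\Big(y+\Pi^\perp Z+\int_0^1u_\tau^\perp d\tau\Big)\ge E\Big[\nabla\psi(Z)\cdot\Big(y-\Pi Z+\int_0^1u_\tau^\perp d\tau\Big)\Big]=\langle u,v\rangle.$$
Therefore
$$\tfrac12|y|^2-\log Ee^{-\psi(y+\Pi^\perp Z)}\ge\langle u,v\rangle+\tfrac12\|u\|^2-d\ge-\tfrac12\sigma^2-d.$$
Since $Ee^{-\psi(Z)}=e^{\sigma^2/2-D(1)}$, the density bound follows.

Let $\tilde Z$, $Y$, $Y'$ be independent, where $\tilde Z$ has law $\mu_1$, $Y$ has density $\kappa$, and $Y'$ is standard Gaussian in $\R^d$. Regard $\psi$ as a function on $\R^{n+d}$ and apply the density bound to the row space of the matrix $(b,I)$. This shows that $\xi:=b\tilde Z+Y'$ has density at most $e^{d+D(1)}\det(I+bb^\intercal)^{-1/2}$.

Put $q:=p_1/\sup p_1$ and let $x_0$ be a mode. For $0<\lambda\le1$ we have $q(x)^\lambda\le q(\lambda x+(1-\lambda)x_0)$, so $\int q^\lambda\le\lambda^{-d}/\sup p_1$. Since $f(\tilde Z)+Y$ has density $p_1$, the case $\lambda=1/2$ gives $E[q(f(\tilde Z)+Y)^{-1/2}]\le2^d$. Hence $-E\log q(f(\tilde Z)+Y)\le2d$. The function $\log q$ is $\frac12$-Lipschitz for $|\cdot|_1$, so (\ref{w}) implies $-E\log q(\xi)\le C(d+\sigma^2)$. Taking $\lambda=d/(d+\sigma^2)$ and using Jensen's inequality, we find
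$$e^{-Cd}\le E[q(\xi)^\lambda]\le\frac{e^{d+D(1)}(1+\sigma^2/d)^d}{\sqrt{\det(I+bb^\intercal)}\,\sup p_1}.$$
Combining this with (\ref{det}) proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{orth}.} Write $x:=-t$ and $G(y):=P(N\le y)$. Along with the theorem we prove (\ref{explicit}) and, under (H1),
\begin{equation}\label{orthd}
P(X\le x)\le(2d)^{Cd}G(x).
\end{equation}
Each of these inequalities, asserted for all $x$, is preserved under $L^2$ limits of $X$. To see this, raise all thresholds by $\delta>0$, apply the portmanteau theorem, and let $\delta\downarrow0$. Under (H1) we may therefore assume that the $f_i$ are Lipschitz, by using the increasing approximations $\inf_y\{f_i(y)+k|z-y|\}$. We may also assume that $\Sigma$ is invertible. Indeed, replacing $f_i$ by $f_i+\delta z_{n+i}$, with $d$ new variables, preserves convexity and the functions $T_{lij}$.

Now $G$ is positive, smooth and log-concave, and $\theta^*:=\nabla\log G(x)$ has positive coordinates. Thus
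\begin{equation}\label{tangent}
G(y)\le G(x)e^{\theta^*\cdot(y-x)}\quad\forall\,y\in\R^d.
\end{equation}

Assume (H2). We use products of the function $\phi(y):=(1-y/2)_+^2$. This test function and the constant $e^2/2$ come from the one-dimensional tail comparisons of Bentkus \cite{Ben} and Pinelis \cite{Pin}. Mollifications of $\phi$ satisfy $(-1)^k\phi^{(k)}\ge0$ for $0\le k\le3$. So Lemma \ref{third} gives, for every $\theta\in\R^d_+$,
\begin{equation}\label{product}
P(X\le x)\le E\prod_i\phi(\theta_i(X_i-x_i))\le E\prod_i\phi(\theta_i(N_i-x_i)).
\end{equation}
Take $\theta=\theta^*$. Since $\phi(y)=\int_y^\infty(1-a/2)_+da$, Fubini's theorem and (\ref{tangent}) bound the right side as follows:
$$\int_{\R^d}G(x+\Theta^{-1}a)\prod_i(1-a_i/2)_+\,da\le G(x)\left(\int_{-\infty}^2(1-a/2)e^ada\right)^d=(e^2/2)^dG(x).$$
This proves (\ref{orth2}).

Assume (H1). For $\theta\in\R^d_+$, apply Lemmas \ref{key} and \ref{small} to the functions $\theta_i(f_i-Ef_i(Z))$. Then $\psi(Z)=\theta\cdot X$ and $\sigma^2=\theta\cdot\Sigma\theta$. On the event $\{X\le x\}$ we have $\psi(Z)+\frac12|\Theta(x-X)|_1\le\theta\cdot x$. Hence
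\begin{align}
P(X\le x)&\le4^de^{\theta\cdot x+\sigma^2/2-D(1)}p_1(\Theta x)\notag\\
&\le\big(2+\min\{d,\sigma^2/d\}\big)^{Cd}\frac{e^{\theta\cdot x+\sigma^2/2}}{\sqrt{\det(I+\Theta\Sigma\Theta)}}.\label{upper}
\end{align}
Take $\theta=\theta^*$. The function $y\mapsto\theta_1\cdots\theta_d\,e^{-\theta\cdot y-\sigma^2/2}G(y)$ is the density of $N-\Sigma\theta+\Theta^{-1}\xi$, where $\xi$ is independent of $N$ and has independent standard exponential coordinates. Its covariance is $\Sigma+\Theta^{-2}$, and by (\ref{tangent}) it is maximal at $x$. Since Gaussian laws maximize entropy for a given covariance, this maximum is at least $(2\pi e)^{-d/2}\det(\Sigma+\Theta^{-2})^{-1/2}$. That is,
\begin{equation}\label{lower}
G(x)\ge(2\pi e)^{-d/2}\frac{e^{\theta\cdot x+\sigma^2/2}}{\sqrt{\det(I+\Theta\Sigma\Theta)}}.
\end{equation}
Inequalities (\ref{upper}) and (\ref{lower}) prove (\ref{orthd}).

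Differentiating the Gaussian density gives $E[N\,|\,N\le x]=-\Sigma\theta^*$. By Jensen's inequality, $e^{\sigma^2/2}=Ee^{-\theta^*\cdot N}\ge G(x)e^{\sigma^2}$, so $\sigma^2\le2\log(1/G(x))$. For $C\ge1$ and $y\ge0$ we have $2+2y\le(2C/\varepsilon)e^{\varepsilon y/C}$. Therefore
$$(2+\sigma^2/d)^{Cd}\le(2C/\varepsilon)^{Cd}G(x)^{-\varepsilon},$$
and (\ref{orth1}) follows from (\ref{upper}) and (\ref{lower}).

It remains to check (\ref{explicit}). The bound with prefactor $1$ follows from Chen's inequality under (H1), and from (\ref{product}) and $\phi(y)\le e^{-y}$ under (H2). The bound with the determinant follows from (\ref{upper}) under (H1). Under (H2), combine (\ref{orth2}) with (\ref{upper}) applied to $N$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} A non-empty closed convex lower set is an intersection of countably many half-spaces $\{\theta\cdot y\le a\}$ with $\theta\in\R^d_+$. By monotone convergence we may assume that there are finitely many. Both $X$ and $N$ take values in the range $S$ of $\Sigma$, which we identify with $\R^r$ so that $N$ is standard. We may assume that $K$ meets $S$. By raising the constants $a$ slightly and passing to the limit, we may further assume that $K\cap S$ has non-empty interior in $S$. From now on all sets are taken inside $S$.

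Let $y_0$ be the point of $K$ nearest to the origin, and put
$$O_\tau:=\{y:|y|^2\le|y_0|^2+2\tau\}.$$
By Helly's theorem, at most $r$ of the half-spaces suffice to exclude the open ball $\{|y|<|y_0|\}$. Nasz\'odi's theorem \cite{Nas} states that if a family of convex sets in $\R^r$ has an intersection of positive volume, then some at most $2r$ of them have an intersection whose volume is larger by a factor of at most $Ce^rr^{2r}$. Apply it to our half-spaces together with $O_1$. The two selections give an intersection $K'\supset K$ of at most $3r$ of the half-spaces such that $|y|\ge|y_0|$ on $K'$ and
$$\vol(K'\cap O_1)\le(2r)^{Cr}\vol(K\cap O_1).$$
By convexity, $K'\cap O_\tau\subset y_0+\tau((K'\cap O_1)-y_0)$ for $\tau\ge1$. Consequently
\begin{align*}
P(N\in K')&=(2\pi)^{-r/2}e^{-|y_0|^2/2}\int_0^\infty e^{-\tau}\vol(K'\cap O_\tau)\,d\tau\\
&\le(1+r!)(2\pi)^{-r/2}e^{-|y_0|^2/2}\vol(K'\cap O_1)\le(2r)^{Cr}P(N\in K).
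\end{align*}
The event $\{X\in K'\}$ is an orthant event for at most $3r$ functions $\theta\cdot f$ with $\theta\in\R^d_+$. These functions inherit (H1) from $f$. They also inherit (H2), because $T_{lij}$ is trilinear in $(f_l,f_i,f_j)$. So (\ref{orthd}) or (\ref{orth2}) gives
$$P(X\in K)\le P(X\in K')\le(2r)^{Cr}P(N\in K'),$$
and (\ref{mainK}) follows.\hfill$\square$

\end{document}
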